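\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ns}{\texttt{nextstate()}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{The birthday problem and mixing in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm can simulate random walk on an unknown regular graph with $n$
vertices, and must return a nearly uniform vertex. Benjamini and Morris showed
that $O^*(\sqrt n\,t)$ simulated steps suffice if the walk is mixed in $L^2$ at
time $t$. We ask what happens if the walk from the given starting vertex is only
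mixed in total variation. Up to logarithmic factors, $(nt)^{2/3}$ steps are then
necessary and sufficient, and the same is true for estimating the total
variation distance at time $t$. For degree $d$ the cost is
$\min\{\sqrt{ndt},\ \sqrt n+nt/d,\ nd\}$, so the hardest graphs have
intermediate degree.
\end{abstract}

\section{Introduction}

A user of Markov chain Monte Carlo has to decide when to stop the chain.
Benjamini and Morris \cite{bm} showed that for random walk on an unknown regular
graph with a known number $n$ of vertices, the birthday problem can make this
decision. Run order $\sqrt n$ copies of the walk from the starting state $x_0$,
and double their length until they have few matches. This takes
$O^*(\sqrt n\,t)$ steps, where $t$ is the $L^2$ mixing time from $x_0$ and $O^*$
hides powers of $\log n$. Goldreich and Ron \cite{gr} had proposed such a count
as a test of expansion. Ben-Hamou, Oliveira and Peres \cite{bop} later lowered
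the power of $t$ to $3/4$ by counting intersections of paths.

These algorithms wait for mixing in $L^2$, although the sample is only required
to be good in total variation. From the worst starting state the two mixing
times agree to within a factor $O(\log n)$. From a given starting state they can
be very different. For example, an expander may have a small trap near $x_0$,
which the walk enters with small constant probability and then takes order $n$
steps to leave. The total variation distance can be small after $O(\log n)$
steps while the $L^2$ distance stays large for order $n$ steps. Can an algorithm
stop when the walk is mixed in total variation, and still pay only the birthday
price?

Several lines of work bear on this question. The tests of mixing in
\cite{bfrsw,dnpt,bv} are guaranteed to accept only when the distance is
polynomially small in $n$. To estimate a constant distance from the endpoints of
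independent walks takes order $n/\log n$ walks, by the work of Valiant and
Valiant \cite{vv}. One can also use reversibility and search from both ends
\cite{kps,bl,lbg}. The method of Banerjee and Lofgren \cite{bl} estimates a
$t$-step transition probability of order $1/n$ in a $d$-regular graph in time
$O^*(t^{3/2}\sqrt{nd})$. A standard reduction (see \cite{cr}) then gives the
same bound for the total variation distance. Sharper query bounds have recently
been found for PageRank, where the length of the walk is geometric
\cite{bj,cwy}. We know of no earlier lower bound for our problem in which the
power of $n$ exceeds $1/2$.

In this note we determine the cost up to logarithmic factors, as a function of
$n$, the degree $d$, and the total variation mixing time $t$. The answer to the
question is no: the worst case over $d$ is $(nt)^{2/3}$. However, when $t$ is
polylogarithmic, the birthday rate does survive both for bounded degree and for
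$d\ge\sqrt n$.

For large degree our algorithm counts matches. For small degree it uses the
two-ended scheme of \cite{bl,lbg}, with the local push replaced by a filling
rule in the sense of \cite{lw}. Together with Rota's maximal inequality
\cite{rota}, this saves a factor of $t$ in the number of simulated steps. For
the lower bound we hide an instance of the Valiant--Valiant problem in a random
lift of an expander, in such a way that each sample costs $t$ steps from
whichever end it is sought.

\section{Results}

\subsection{The Problem}

All graphs are simple. Let $G$ be a connected $d$-regular graph with $n\ge3$
vertices. Let $P=p(\cdot,\cdot)$ be the transition matrix of simple random walk
on $G$, and let $\U$ be the uniform distribution. The algorithm is given $n$,
$d$, a state $x_0$, and a procedure \ns\ which returns a uniformly random
neighbor of its argument. The names of the states are arbitrary. The algorithm
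may call \ns\ on, or output, only a state it has \emph{seen}, meaning $x_0$ or
the result of an earlier call. We count calls. Define
\[
\Delta(t)=\|p^t(x_0,\cdot)-\U\|_{TV},\qquad
\tau(\alpha)=\min\{t\ge1:\Delta(t)\le\alpha\},
\]
and recall that $\Delta$ is nonincreasing.

Fix $0<\alpha<\beta<1$. A \emph{$\beta$-sampler} is an algorithm whose output is
within total variation distance $\beta$ of $\U$, for every $G$ and $x_0$. An
\emph{$(\alpha,\beta)$-test} is also given $t$. It must accept with probability
at least $2/3$ if $\Delta(t)\le\alpha$, and with probability at most $1/3$ if
$\Delta(t)\ge\beta$. Implied constants may depend on $\alpha$, $\beta$ and the
accuracy $\epsilon$ below.

\subsection{Main Theorems}

Let
\[
Q(n,d,t)=\min\Bigl\{\sqrt{ndt},\ \ \sqrt n+\frac{nt}{d},\ \ nd\Bigr\}.
\]

\begin{theorem}\label{upper}
\begin{enumerate}
\item For every $\epsilon>0$ there is an algorithm that, given $t$, finds
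$\Delta(t)$ to within $\epsilon$ with probability at least $3/4$, using
$O(Q(n,d,t)\log n)$ calls in expectation.
\item There is a $\beta$-sampler that uses $O^*(Q(n,d,\tau(\alpha)))$ calls in
expectation.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{lower}
There are $c,C>0$, depending only on $\alpha$ and $\beta$, with the following
property. Suppose that $nd$ is even and
\begin{equation}\label{range}
C\le d\le n/C,\qquad C\log n\le t\le nd/C.
\end{equation}
Then for every $\beta$-sampler, and every $(\alpha,\beta)$-test, there is a
connected non-bipartite $d$-regular graph on $n$ vertices, and a state $x_0$
with $\tau(\alpha)\le t$, on which the expected number of calls is at least
$c\,Q(n,d,t)/\log n$.
\end{theorem}

\noindent\textbf{Remark:}
We always have $Q\le2(nt)^{2/3}$, and $Q$ is of this order when $d$ is of order
$(nt)^{1/3}$. Such a $d$ satisfies (\ref{range}) for $C\log n\le t\le c'n^2$. So
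over all regular graphs, both problems cost $(nt)^{2/3}$ up to logarithmic
factors. If $t$ is polylogarithmic and $d=n^a$, the power of $n$ in $Q$ is
\[
\tfrac{1+a}2\ \text{ for } a\le\tfrac13,\qquad
1-a\ \text{ for } \tfrac13\le a\le\tfrac12,\qquad
\tfrac12\ \text{ for } a\ge\tfrac12 .
\]

\begin{proof}[Proof of Theorem \ref{upper}]
By coupon collecting, we can list the neighbors of a seen state with at most
$d(1+\ln d)$ calls in expectation. So we can list the whole graph with
$O(nd\log n)$ calls. This proves part 1 for $t>nd$, where $Q=nd$. Since
$\Delta(0)$ and $\Delta(1)$ are known, we may assume that $2\le t\le nd$. Note
that then $t\le Q$.

Let $h(y)=np^t(x_0,y)$ and fix $\eta\in(0,1)$. We give two ways of producing,
for a seen state $y$, a random variable $\hat h$ with
\begin{equation}\label{est}
\E(\hat h)=h(y),\qquad \var(\hat h)\le\eta^2h(y).
\end{equation}

\emph{The birthday estimator.} Let $a=\lceil4n/(d\eta^2)\rceil$ and
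$l=a+\lceil2\sqrt n/\eta\rceil$. Run $a$ walks of $t-2$ steps from $x_0$, with
endpoints $z_1,\dots,z_a$. Generate each of $X_1,\dots,X_l$ by choosing a
uniform index $j$ and taking one step from $z_j$. Generate each of
$Y_1,\dots,Y_l$ by taking one step from $y$. Return
\[
\hat h=\frac n{l^2}\sum_{i,j}\one(X_i=Y_j).
\]
This satisfies (\ref{est}) by Lemma \ref{birthday} in the Appendix.

\emph{The filling estimator.} Let $r=\sqrt{d/(nt)}$. Put a unit of mass at $x_0$
and let it spread according to $P$, except that each vertex keeps the first $r$
units of mass that reach it. Formally, $m_0=\delta_{x_0}$, and for $0\le s<t$,
\[
\sigma_s(v)=\min\Bigl\{m_s(v),\ r-\sum_{u<s}\sigma_u(v)\Bigr\},\qquad
m_{s+1}=(m_s-\sigma_s)P .
\]
Mass leaves a vertex only if that vertex has kept $r$ units, and there are at
most $1/r$ such vertices. Hence we can compute all the $m_s$ and $\sigma_s$
exactly by listing the neighbors of at most $1/r$ states. For a walk
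$Y_0=y,Y_1,\dots,Y_t$, put
\[
A=\sum_{k=1}^t\sigma_{t-k}(Y_k).
\]
Let $\bar A$ be the average of $b=\lceil12\,nr\ln n/\eta^2\rceil$ independent
copies of $A$, and return $\hat h=n(m_t(y)+\bar A)$. This satisfies (\ref{est})
by Lemma \ref{filling}.

\emph{Estimating the distance.} Let $\eta=\epsilon/8$ and
$\phi(z)=1-1/\max(z,1)$. Perform the following experiment
$k=\lceil16/\epsilon^2\rceil$ times. Run a walk of $t$ steps from $x_0$, apply
the cheaper of the two estimators at its endpoint, and record $\phi(\hat h)$.
Return the average of the recorded values.

\emph{Sampling.} Let $\epsilon=(\beta-\alpha)/3$ and
$I=\lfloor\log_2(nd)\rfloor$. In stage $i=1,\dots,I$, estimate $\Delta(2^i)$ to
within $\epsilon$. Use the median of $O(\log(I/\epsilon))$ runs, so that the
failure probability is at most $\epsilon/I\le1/4$. If the estimate is at most
$\alpha+\epsilon$, output the endpoint of a fresh walk of $2^i$ steps and stop.
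In stage $I+1$, list the whole graph and output a uniform vertex.

\head{Analysis of the algorithm.}
If $X$ has law $p^t(x_0,\cdot)$ then
\[
\Delta(t)=\sum_y\bigl(p^t(x_0,y)-1/n\bigr)^+=\E\,\phi(h(X)).
\]
Also $|\phi(z)-\phi(z')|\le|z-z'|/\max(z',1)$. So (\ref{est}) gives
$\E|\phi(\hat h)-\phi(h(y))|\le\eta$ for every $y$. Since $\phi$ takes values in
$[0,1]$, the expected absolute error of the average is at most
$\eta+1/(2\sqrt k)\le\epsilon/4$. Markov's inequality gives the accuracy claimed
in part 1.

In the sampler, all the estimates are accurate with probability at least
$1-\epsilon$. In that case we can stop at a stage $i\le I$ only if
$\Delta(2^i)\le\alpha+2\epsilon$. The output is therefore within
$\alpha+3\epsilon=\beta$ of uniform.

\head{Running time.}
The birthday estimator makes at most $at+2l=O(nt/d+\sqrt n)$ calls. The filling
estimator makes at most $d(1+\ln d)/r+bt=O(\sqrt{ndt}\log n)$ calls in
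expectation. This proves part 1.

Stage $i\le I+1$ of the sampler costs $O^*(Q(n,d,2^i))$, and
$Q(n,d,2t)\le2Q(n,d,t)$. Let $i^*$ be the first stage with
$2^{i^*}\ge\tau(\alpha)$, or $I+1$ if there is none. The $O(\log n)$ stages up to
$i^*$ cost $O^*(Q(n,d,\tau(\alpha)))$ in total. Stage $i^*+j$ is reached with
probability at most $4^{-j}$ and costs $O^*(2^jQ(n,d,\tau(\alpha)))$. Summing
over $j$ proves part 2.
\end{proof}

\subsection{The Lower Bound}

If $d$ is large enough and $K\ge2d$ is even, there is a $d$-regular graph $H$ on
$K$ vertices whose transition matrix has all nontrivial eigenvalues in
$[-\frac12,\frac12]$. Indeed, for a random $d$-regular graph with $d\le K/2$
these eigenvalues are $O(d^{-1/2})$ with high probability \cite{cgj,ty}. Call
such an $H$ a \emph{base graph}, and write $E$ for its edge set. It satisfies
\begin{equation}\label{base}
|p_H^s(u,v)-1/K|\le2^{-s}.
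\end{equation}
Every cut of $H$ has at least $d/4$ edges, so $H$ has no bridge.

A \emph{lift} of $H$ has vertex set $V(H)\times S$, where $S$ is a set of
\emph{sheets}. For each edge $uv$ of $H$ it has a perfect matching between
$\{u\}\times S$ and $\{v\}\times S$. A lift is simple and $d$-regular, but need
not be connected. A step from $(u,i)$ chooses a uniform edge of $H$ at $u$ and
follows the edge above it. We say that the step \emph{uses} this edge of $H$.

We name all vertices at random, so that an algorithm learns only which of the
states it has seen are equal. This pattern, together with the algorithm's own
coin tosses, is its \emph{record}.

\begin{proposition}\label{lifts}
For every $\gamma>0$ there are $c,C>0$ such that the following holds under
(\ref{range}). There are a base graph $H$, an integer $q\ge cQ(n,d,t)/\log n$
with $q+t\le\gamma|E|$, and random lifts $L,L'$ of $H$, each with a starting
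state $x_0$ and at most $n-d-1$ vertices, such that:
\begin{enumerate}
\item[(i)] $L$ has at least $(1-\gamma)n$ vertices, and
$\E\|p_L^t(x_0,\cdot)-\U_L\|_{TV}\le\gamma$, where $\U_L$ is uniform on $L$;
\item[(ii)] with probability at least $1-\gamma$, the component of $x_0$ in $L'$
has at most $\gamma n$ vertices;
\item[(iii)] for any algorithm, the records of the first $q$ calls on $L$ and on
$L'$ have laws within total variation distance $\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\gamma\le1/4$, and it is enough to prove (i)--(iii) with $\gamma$
replaced by an absolute constant times $\gamma$. Throughout, $C$ is large in
terms of $\gamma$. Put $t_0=\lceil2\log_2n\rceil$, so that $t_0\le t/2$.

\head{Case 1: $d\le t\sqrt n$.}
Let $M_*=\min\{\sqrt{nd/t},\,n/d\}$. Then $Q\le2tM_*$ and $M_*\ge\sqrt C$. Put
\[
K=2\Bigl\lceil\frac n{2\gamma M_*}\Bigr\rceil,\qquad M=\lfloor n/K\rfloor-2 .
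\]
We have $K\ge d/\gamma\ge2d$ and $\gamma M_*/2\le M\le\gamma M_*$. Let $H$ be a
base graph on $K$ vertices. Since $M_*^2\le nd/t$,
\begin{equation}\label{edges}
|E|=\frac{Kd}2\ge\frac{nd}{2\gamma M_*}\ge\frac{Mt}{2\gamma^2}.
\end{equation}

Let $\pi$, $\pi'$ and $N$ be given by Lemma \ref{hard} for this $M$ and
$\gamma$. Let $D=5\ln(1/\gamma)$ and $\rho=D/t$. \emph{Mark} each edge of $H$
independently with probability $\rho$. Given $\pi$, assign to the marked edges
independent \emph{labels} in $\{1,\dots,M\}$ with law $\pi$. The lift $L$ has
sheets $0,1,\dots,M$. Above an unmarked edge the matching is the identity. Above
an edge with label $j$ it is the transposition of sheets $0$ and $j$. Let $x_0$
be a fixed vertex of sheet $0$. Define $L'$ in the same way from $\pi'$.

Both lifts have between $n-2K\ge(1-\gamma)n$ and $n-K\le n-d-1$ vertices. Put
$q=\lfloor\gamma N/\rho\rfloor$. Then $q\ge cQ/\log n$, and
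$q+t\le2Mt\le\gamma|E|$ by (\ref{edges}).

A sheet $j\ge1$ with $\pi'_j=0$ is not joined to any other sheet of $L'$, and
this gives (ii). For (iii), reveal the mark and label of an edge of $H$ when a
call first uses it, on whatever sheet. The labels revealed are independent
samples from $\pi$ or $\pi'$, and nothing else in the simulation depends on
which lift we have. The expected number of labels revealed in $q$ calls is at
most $q\rho\le\gamma N$. So more than $N$ are needed with probability at most
$\gamma$, and (iii) follows from part 3 of Lemma \ref{hard}.

It remains to prove (i). At a cost of $\gamma$ we may fix $\pi$ as in part 1 of
Lemma \ref{hard}. Let $X_s$ be the walk on $L$ and $Y_s$ its projection to $H$.
Then $Y$ is a random walk on $H$, independent of the marks and labels. Let $f_s$
be the edge used at step $s$, let $T$ be the first $s$ for which $f_s$ is
marked, and let $J$ be the label of $f_T$. Consider the event
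\[
\mathcal G=\{t_0<T\le t/2,\text{ and no edge with label $J$ is used at steps }
T+1,\dots,t\}.
\]
On $\mathcal G$ we have $X_t=(Y_t,J)$. We claim that
$\P(\mathcal G^c)\le6\gamma$.

By (\ref{base}) and (\ref{edges}), given the walk up to step $s$, the
probability that $f_s$ is used again in the next $t$ steps is at most
\begin{equation}\label{repeat}
\frac2d\sum_{k=0}^{t-1}\Bigl(\frac1K+2^{-k}\Bigr)\le\frac t{|E|}+\frac4d\le\gamma .
\end{equation}
There are four ways for $\mathcal G$ to fail.
\begin{itemize}
\item $T\le t_0$. This has probability at most $\rho t_0\le\gamma$.
\item $T>t/2$. By (\ref{repeat}) and Markov's inequality, with probability at
least $1-2\gamma$ at least half of the first $\lfloor t/2\rfloor$ steps use an
edge that is not used again by time $t$. These steps use at least $t/5$ distinct
edges. So $\P(T>t/2)\le2\gamma+e^{-D/5}=3\gamma$.
\item $T\le t/2$ and $f_T$ is used again by time $t$. Given the marks, $T$ is a
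stopping time, so this has probability at most $\gamma$ by (\ref{repeat}).
\item Two distinct edges among $f_1,\dots,f_t$ carry the same label. This has
probability at most $(t\rho)^2\max_j\pi_j\le D^2/\sqrt M\le\gamma$.
\end{itemize}
This proves the claim.

We now pass to the law of the walk given $L$. Let
\[
w_f=\P(t_0<T\le t/2,\ f_T=f\mid\text{marks}),\qquad w=\sum_fw_f,\qquad
\hat w_j=\sum_{f\text{ has label }j}w_f .
\]
For $s>t_0$, (\ref{base}) gives $\P(f_s=f)\le4/(Kd)=2/|E|$. Hence
$w_f\le t/|E|$. Given the marks, $\hat w_j$ has mean $w\pi_j$ and variance at
most $\pi_j\sum_fw_f^2\le\pi_jt/|E|$. By Cauchy--Schwarz and (\ref{edges}),
\begin{equation}\label{quenched}
\E\sum_j|\hat w_j-w\pi_j|\le\sqrt{Mt/|E|}\le2\gamma .
\end{equation}
Condition on the marks and labels, and let $\theta$ be the conditional
probability of $\mathcal G^c$, so that $1-w\le\theta$. We compare measures in
$\ell^1$.
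\begin{itemize}
\item The law of $X_t$ is within $2\theta$ of the law of $(Y_t,J)$ restricted to
$\{t_0<T\le t/2\}$.
\item That measure is within $1/n$ of $\U_H\times\hat w$, by (\ref{base}), since
at least $t_0$ steps remain after $T$.
\item $\U_H\times\hat w$ is within $\sum_j|\hat w_j-w\pi_j|+\theta$ of
$\U_H\times\pi$.
\item $\U_H\times\pi$ is within $\gamma+2/M$ of $\U_L$.
\end{itemize}
Taking expectations and using (\ref{quenched}) and $\E(\theta)\le6\gamma$ gives
(i).

\head{Case 2: $d>t\sqrt n$.}
Here $Q\le2\sqrt n$, and we use the generic group argument \cite{shoup}. Let $m$
and $m'$ be the powers of two with $4d\le n/m<8d$ and $\gamma m/2<m'\le\gamma m$.
Let $K=2\lfloor(1-\gamma)n/(2m)\rfloor\ge2d$, and let $H$ be a base graph on $K$
vertices. The sheets of $L$ are the elements of a vector space over
$\mathbb F_2$ of size $m$. Each edge $f$ of $H$ receives an independent uniform
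vector $g_f$, and the matching above $f$ is translation by $g_f$. Let $x_0$ be a
fixed vertex of sheet $0$. Define $L'$ in the same way with $m'$.

Then $L$ has between $(1-2\gamma)n$ and $(1-\gamma)n\le n-d-1$ vertices, and
$L'$ has at most $\gamma n$, which gives (ii). Put
$q=\lfloor\gamma\sqrt n\rfloor$. Since $t<\sqrt n$ and $|E|\ge d^2\ge n$, we have
$q+t\le\gamma|E|$.

For (iii), run the algorithm on the fixed lift with sheets $\mathbb F_2^E$, in
which the matching above $f$ is translation by the $f$th basis vector. The
linear map that sends this basis vector to $g_f$ carries the run to a run on
$L$. The two records agree unless the map identifies two distinct seen states,
and these must lie above the same vertex of $H$. Each call lands above a given
vertex of $H$ with probability at most $1/d$. So the expected number of such
pairs is at most $q^2/d$, and each is identified with probability $1/m$. The
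same holds for $L'$ with $m'$. Since $q^2/(dm')\le16\gamma$, (iii) follows.

For (i), let $s=t_0$ and $\mu=p_L^s(x_0,\cdot)$, and take two independent walks
of $s$ steps on $H$. Suppose they have the same endpoint. Then their lifts have
the same endpoint with probability $1/m$, unless the two walks together use
every edge an even number of times. In that event at least $s$ of the $2s$ steps
use an edge that was used before. Each step does so with conditional probability
at most $2s/d$, so the event has probability at most $4^s(2s/d)^s\le n^{-2}$.
Hence
\[
\E\Bigl(Km\sum_x\mu(x)^2-1\Bigr)\le
Km\Bigl(\frac{1/K+4^{-s}}m+n^{-2}\Bigr)-1\le\frac2n .
\]
Now (i) follows from Cauchy--Schwarz, since $t\ge s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Apply Proposition \ref{lifts} with $\gamma$ small in terms of $\alpha$ and
$\beta$. We first turn $L$ into a connected graph $G$ on exactly $n$ vertices.

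Number the sheets $1,\dots,m$. Choose an edge $e=uv$ of $H$ uniformly and
independently of $L$, and delete the edges above it. Since $H-e$ is connected,
every vertex is still connected to some $(v,i)$. Lifting a path from $v$ to $u$
in $H-e$ shows that $(v,i)$ is connected to $(u,\psi(i))$, for some permutation
$\psi$. Let $R$ be a connected $d$-regular graph on the remaining
$n-Km\ge d+1$ vertices that contains a triangle; a circulant graph will do.
Delete an edge $zz'$ of $R$ outside the triangle. Now join $(u,\psi(i))$ to
$(v,i+1)$ for $i<m$, join $(u,\psi(m))$ to $z$, and join $z'$ to $(v,1)$. The
resulting graph $G$ is simple, connected, non-bipartite and $d$-regular. Define
$G'$ from $L'$ in the same way.

A run on $G$ agrees with a run on $L$ until it uses $e$. Within $q$ calls, or
$t$ steps of the walk, this has probability at most $(q+t)/|E|\le\gamma$. The
same is true for $G'$ and $L'$. Let $B$ be the component of $x_0$ in $L'$, so
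that $\E|B|\le2\gamma n$. We obtain the following.
\begin{itemize}
\item $\E\,\Delta_G(t)\le3\gamma$, so $\P(\Delta_G(t)>\alpha)\le3\gamma/\alpha$.
\item The records of the first $q$ calls on $G$ and $G'$ are within distance
$3\gamma$.
\item With probability at least $1-\gamma$, all states seen in the first $q$
calls on $G'$ lie in $B$.
\item $\E\,\Delta_{G'}(t)\ge\E(p_{G'}^t(x_0,B)-|B|/n)\ge1-3\gamma$, so
$\P(\Delta_{G'}(t)<\beta)\le3\gamma/(1-\beta)$.
\end{itemize}

On $G'$, a $\beta$-sampler outputs a state of $B$ with probability at most
$\beta+2\gamma$. So it stops within $q$ calls with probability at most
$\beta+3\gamma$ on $G'$, and at most $\beta+6\gamma$ on $G$. Thus with
probability at least $1-\beta-6\gamma-3\gamma/\alpha\ge(1-\beta)/2$, we have
$\Delta_G(t)\le\alpha$ and more than $q$ calls are made on $G$.

An $(\alpha,\beta)$-test accepts $G'$ with probability at most
$1/3+3\gamma/(1-\beta)$. So it accepts $G$ within $q$ calls with probability at
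most $1/3+3\gamma/(1-\beta)+3\gamma$. On the other hand, with probability at
least $\frac23(1-3\gamma/\alpha)$ we have $\Delta_G(t)\le\alpha$ and the test
accepts $G$. Thus with probability at least $1/4$, we have
$\Delta_G(t)\le\alpha$ and more than $q$ calls are made.

In either case, some realization of $G$ with $\tau(\alpha)\le t$ needs at least
a constant times $q$ calls in expectation.
\end{proof}

\noindent\textbf{Remarks:}
\begin{itemize}
\item We have counted calls. The filling estimator also performs $O(td/r)$
arithmetic operations. To minimize the total work, take $r=\sqrt{d/n}$ instead.
That estimator then does $O^*(t\sqrt{nd})$ work, and the sampler does
$O^*(n^{2/3}\tau(\alpha))$ work on every regular graph. By Theorem \ref{lower},
the power $n^{2/3}$ cannot be lowered.

\item As in \cite{bm}, the degree need not be given. The first repeat among
calls at $x_0$ comes after order $\sqrt d$ calls, so $O(\log n)$ trials find $d$
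up to a constant factor with high probability. That is enough to set the
parameters, and to list the neighbors of a state with $O(d\log n)$ calls with
high probability.

\item For testing, the two theorems differ by a factor $O(\log^2n)$, and we have
not tried to close this gap. Our proof of the lower bound needs $d$ to exceed a
constant, in (\ref{repeat}) for example, so it does not cover cubic graphs.
\end{itemize}

\section{Appendix}

We first give the two variance bounds.

\begin{lemma}\label{birthday}
The birthday estimator satisfies (\ref{est}).
\end{lemma}

\begin{proof}
Condition on $z_1,\dots,z_a$. The $X_i$ are then independent with law
$f=\frac1a\sum_jp(z_j,\cdot)$, and the $Y_j$ are independent with law
$g=p(y,\cdot)$. Both $f$ and $g$ are bounded by $1/d$. By the symmetry of $P$,
the conditional mean of $\hat h$ is
\[
F=n\sum_xf(x)g(x)=\frac na\sum_jp^2(z_j,y).
\]
So $\E(F)=h(y)$. Since $p^2(z,y)\le1/d$, we also have
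$\var(F)\le h(y)\,n/(ad)$. Two of the indicators $\one(X_i=Y_j)$ are
conditionally independent unless they share a variable. The conditional variance
of $\hat h$ is therefore at most
\[
\frac{n^2}{l^4}\sum_x\Bigl(l^2f(x)g(x)+l^3f(x)g(x)^2+l^3f(x)^2g(x)\Bigr)
\le F\Bigl(\frac n{l^2}+\frac{2n}{ld}\Bigr).
\]
Thus $\var(\hat h)\le h(y)\bigl(\frac n{ad}+\frac n{l^2}+\frac{2n}{ld}\bigr)
\le\eta^2h(y)$.
\end{proof}

\begin{lemma}\label{filling}
The filling estimator satisfies (\ref{est}).
\end{lemma}

\begin{proof}
The recursion gives $p^t(x_0,\cdot)=m_t+\sum_{s<t}\sigma_sP^{t-s}$. By the
symmetry of $P$, it follows that $\E(A)=p^t(x_0,y)-m_t(y)$. Hence
$\E(\hat h)=h(y)$.

Next we show that for every vertex $w$,
\begin{equation}\label{maximal}
\sum_v\sup_{s\ge0}p^s(w,v)\le6\ln n .
\end{equation}
We use Rota's argument \cite{rota}. Let $(Z_k)$ be a stationary walk and let
$f\ge0$. By reversibility, $P^kf(Z_k)=\E(f(Z_0)\mid Z_k,Z_{k+1},\dots)$. This is
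a reverse martingale, and its conditional expectation given $Z_0$ is
$P^{2k}f(Z_0)$. So the inequalities of Doob and Jensen give, in $L^u(\U)$ with
$u>1$,
\[
\Bigl\|\sup_kP^{2k}f\Bigr\|_u\le\frac u{u-1}\,\|f\|_u .
\]
If $f$ is a probability vector then $\|f\|_u\le n^{-1/u}$. Choosing
$1-1/u=1/\ln n$ gives
\[
\sum_v\sup_kP^{2k}f(v)\le\frac u{u-1}\,n^{1-1/u}=e\ln n .
\]
Apply this to $f=\delta_w$ and to $f=P\delta_w$ to get (\ref{maximal}).

Write $A_k=\sigma_{t-k}(Y_k)$. Since $\sum_s\sigma_s(v)\le r$ for every $v$,
(\ref{maximal}) gives
\[
\E\Bigl(\sum_{j\ge k}A_j\Bigm|Y_0,\dots,Y_k\Bigr)
=\sum_v\sum_{j=k}^tp^{j-k}(Y_k,v)\,\sigma_{t-j}(v)\le6r\ln n .
\]
As $A^2\le2\sum_kA_k\sum_{j\ge k}A_j$, we get
$\E(A^2)\le12r\ln n\cdot\E(A)\le12r\ln n\cdot h(y)/n$. Hence
$\var(\hat h)\le n^2\E(A^2)/b\le\eta^2h(y)$.
\end{proof}

The last lemma is a form of the lower bound of Valiant and Valiant \cite{vv},
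proved by matching moments as in Wu and Yang \cite{wy}. We include a proof
because we need most entries of $\pi'$ to be exactly zero.

\begin{lemma}\label{hard}
For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $M$, there
are random probability vectors $\pi,\pi'$ on $\{1,\dots,M\}$ and an integer $N$
with $cM/\log M\le N\le M$, with the following properties.
\begin{enumerate}
\item With probability at least $1-\gamma$, we have
$\sum_j|\pi_j-1/M|\le\gamma$ and $\max_j\pi_j\le M^{-1/2}$.
\item With probability at least $1-\gamma$, the vector $\pi'$ has at most
$\gamma M$ nonzero entries.
\item Choose $\pi$ and then take $N$ independent samples from it, and do the
same for $\pi'$. The two sequences have laws within total variation distance
$\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=4/\gamma^2$, $B=7A^2$ and $k=\lceil2\log_2M\rceil$. Put $z_0=A$, and
$z_j=Bj^2$ for $1\le j\le k$. By Lagrange interpolation, every polynomial $g$ of
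degree at most $k$ satisfies
\[
g(1)=\sum_{j=0}^k\ell_j\,g(z_j),\qquad
\ell_j=\prod_{i\ne j}\frac{1-z_i}{z_j-z_i}.
\]
Here $\ell_0>0$, and for $j\ge1$,
\[
|\ell_j|\le\frac{2A}{Bj^2}\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{2A}{Bj^2}\cdot\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\le\frac{4A}{Bj^2}.
\]
So $\sum_{j\ge1}|\ell_j|\le1/A$. The measures
\[
\nu=\delta_1+\sum_{\ell_j<0}|\ell_j|\,\delta_{z_j},\qquad
\nu'=\sum_{\ell_j>0}\ell_j\,\delta_{z_j}
\]
have the same moments of orders $0,\dots,k$. Their common total mass $\omega$
lies in $[1,1+1/A]$. Let $W$ take each value $z\ge1$ with probability
$\nu(\{z\})/(\omega z)$, and let it be $0$ otherwise. Define $W'$ from $\nu'$ in
the same way. Then $W$ and $W'$ lie in $[0,Bk^2]$, have mean $1$, and have the
same first $k$ moments. Moreover
\[
\P(W=1)\ge1-1/A,\qquad\P(W'>0)\le1/A .
\]

Take independent copies $W_1,\dots,W_M$ of $W$ with sum $S$, and put
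$\pi_j=W_j/S$. (If $S=0$, let $\pi=\delta_1$.) Define $\pi'$ from $W'$ in the
same way. Since $\var(S)\le MBk^2$, we have $\E|S/M-1|\to0$ as $M\to\infty$, and
likewise for $W'$. For $S>0$,
\[
\sum_j|\pi_j-1/M|\le|S/M-1|+\frac1M\sum_j|W_j-1|,
\]
and $\E|W-1|=2\E(1-W)^+\le\gamma^2/2$. Parts 1 and 2 now follow from Markov's
inequality and the bound $\max_j\pi_j\le Bk^2/S$.

For part 3, let $\kappa=1/(4eBk)$ and $N=\lfloor\kappa M/2\rfloor$. Given the
$W_j$, let $N_j$ be independent Poisson variables with means $\kappa W_j$.
Define $N'_j$ similarly. These means are at most $\Lambda=k/(4e)$. Expand
$e^{-x}x^i/i!$ in powers of $x$. The terms of degree at most $k$ have the same
expectation for $x=\kappa W$ and $x=\kappa W'$, so
\[
\sum_i|\P(N_1=i)-\P(N'_1=i)|\le\sum_{s>k}\frac{(2\Lambda)^s}{s!}
\le\sum_{s>k}2^{-s}\le M^{-2}.
\]
The vectors $(N_j)$ and $(N'_j)$ therefore have laws within distance $1/M$. List
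each $j$ exactly $N_j$ times, in uniformly random order. Given the $W_j$ and the
length of the list, its entries are independent samples from $\pi$. The length
is at least $N$ with probability tending to $1$. The same holds for $\pi'$, and
comparing the first $N$ entries of the two lists proves part 3.
\end{proof}

\end{document}
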